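# Approaching the Global Optimum with a Linear Simulation Budget: Brownian-Type Priors on Well-Rounded Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random search algorithms guided by a Gaussian process converge globally, but their guarantees deteriorate quickly with the dimension $d$. We show that a budget linear in $d$ suffices to come close to the global optimum when the objective is drawn from a known prior of Brownian type. The feasible solutions are the integer points of a convex region, which must contain a large cube whose diameter is a fixed fraction of its own. For multiparameter Brownian motion and large $d$, our algorithm takes $O(d)$ noisy replications at feasible solutions and $O(1)$ projections onto the region. With any prescribed probability below one, it gains more than 90% of what the global optimum gains over the center of the cube. We give explicit fractions for fractional Brownian priors, and for powered exponential correlations whose range is proportional to the diameter. On ellipsoids, every fraction below one is attained under a concavity condition that all fractional Brownian priors satisfy. No policy gains a fixed fraction with $o(d)$ evaluations. The constants are very large, and the contribution is theoretical.

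*Subject classifications:* optimization via simulation; exploitation and exploration; Gaussian processes; high dimension.

## 1. Introduction

In discrete optimization via simulation (DOvS), the number of feasible solutions typically grows exponentially with the number $d$ of decision variables. Global convergence is usually proved by showing that every solution is eventually simulated. Such a proof says nothing about budgets that are polynomial in $d$.

Sun et al. (2014) proposed to balance exploitation and exploration by deriving the sampling distribution from a Gaussian process. They motivated the idea with a one-dimensional Brownian motion and developed it for the integer points of a convex region. In their experiments the overhead appeared to grow exponentially with $d$, and they recommended the method for moderate dimensions only. This leaves a basic question. If the objective really is a Brownian path indexed by $d$ variables, must a good solution take exponential effort to find?

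Earlier guarantees can be divided into two classes. The first comes from simulation and Bayesian optimization. Wang et al. (2025) obtain a rate of about $n^{-1/(d+2)}$ for a continuous version of the algorithm of Sun et al. Information-gain bounds (Srinivas et al. 2010) also deteriorate with $d$, and the fast rate of Grill et al. (2018) for Brownian motion is one-dimensional. Wüthrich et al. (2021) study the fraction of the optimum that is attained, as we do. For arbitrary priors on a finite set $\Theta$ their fraction is about $(\log n/\log|\Theta|)^{1/2}$, so a fixed fraction requires an exponential budget. Benning and Döring (2024) describe the progress of gradient methods in high dimension.

The second class comes from the theory of spin glasses. Subag (2021), Montanari (2019), El Alaoui et al. (2021), Sellke (2024), and Huang and Sellke (2024) optimize smooth Gaussian fields on spheres, products of spheres, and the binary cube, using exact derivatives. Their algorithms attain the value of a variational problem. That value is the global optimum when a certain multiplier is monotone, which is known as the no-overlap-gap property. The property has an explicit criterion on the sphere and is difficult to verify elsewhere. Its counterpart for fields with isotropic increments was identified by Fyodorov and Sommers (2007) in the rotation-invariant case; see also Klimovsky (2012) and Ben Arous and Kivimae (2024).

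In this paper we compare an algorithm with the global optimum on convex regions that have no symmetry or product structure, and we make no overlap-gap assumption. The region must contain a large cube of comparable diameter, the prior must be known, and $d$ must be large. For Brownian motion, Theorem 1 shows that $O(d)$ noisy replications attain any fraction below $(2/3)^{1/4}=0.9036\ldots$ of the optimal gain. The fraction is the same for all such regions, and it rises to one on ellipsoids.

Two parts of the argument are adapted from spin glass theory. One is the idea of building a solution as a martingale driven by gradients, from the papers above; see also Auffinger and Chen (2015) and Mourrat (2023) for the variational problem. The other is the upper bound of Guerra (2003), in the form of Aizenman et al. (2003). For a ball, our result is essentially a noisy, derivative-free version of those of Subag and Sellke.

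The main new step is Lemma 1. It shows that convexity of the region forces an effective dimension of the search to increase as the search narrows. As a consequence, the multiplier that describes the algorithm can be turned, at a small explicit cost, into one that bounds the global optimum.

Section 2 states the model and explains the idea. Section 3 constructs the sampling distribution, and §4 gives the search algorithm. Section 5 compares it with the global optimum and proves the main theorem. Examples and conclusions are in §§6 and 7.

## 2. The Problem and the Role of the Sampling Distribution

### 2.1. The Model

Consider the problem
$$g^*=\max_{x\in\Theta}g(x),\qquad \Theta=\Omega\cap\mathbb Z^d .$$
Given $g$, simulation replications $G(x)$ are independent, with mean $g(x)$ and variance at most $\sigma_0^2$. We can compute the Euclidean projection $\Pi$ onto $\Omega$. All parameters in the following conditions are known.

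**Condition 1.** The set $\Omega$ is convex and compact. It contains $x_0+[-\ell,\ell]^d$, where $x_0\in\mathbb Z^d$ and $\ell$ is a positive integer. Its diameter is at most $R=\ell\sqrt d/\delta$.

**Condition 2.** The objective $g$ is a Gaussian process on $\mathbb R^d$ with constant mean and
$$\mathrm E[g(x)-g(y)]^2=2\sigma^2\,\psi\!\left(\frac{\|x-y\|^2}{2R^2}\right),\qquad \psi(s)=\int_{(0,\infty)}(1-e^{-us})\,\nu(du),$$
for a positive measure $\nu$. Moreover, $\psi'(0+)=\infty$, and $\psi(s)=O(s^{H_0})$ as $s\to0$ for some $H_0>0$.

We keep $\delta$ and $\psi$ fixed while $d$, $\ell$, and $\Omega$ vary. The choice $\psi(s)=s^H$, $0<H<1$, gives the fractional Brownian field, and $H=1/2$ gives Lévy's multiparameter Brownian motion. These priors have no length scale. For a stationary prior, Condition 2 makes the correlation length proportional to $R$, in line with the $\sqrt d$ scaling recommended by Hvarfner et al. (2024).

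In the proofs we move $x_0$ to the origin, divide lengths by $R$, and set $\sigma=1$. Then $\Omega$ has diameter at most one and contains the cube $[-\delta/\sqrt d,\delta/\sqrt d]^d$. Let $M=g-g(0)$, taken continuous, and let
$$m^*=d^{-1/2}\,\mathrm E\max_{\Omega}M .$$
The cube has $e^{cd}$ vertices at mutual distance at least $\delta$. By Sudakov's inequality,
$$m^*\ge c(\psi,\delta)>0. \tag{1}$$
We use this and the other standard Gaussian inequalities as in Boucheron et al. (2013).

The function $\psi'$ is strictly convex and decreases from $\infty$ to $0$. Let $s(\tau)$ be its inverse, which is also strictly convex and decreasing, and let
$$b(\tau)=|s'(\tau)|^{-1/2}=|\psi''(s(\tau))|^{1/2}.$$
Then $b$ is continuous and increasing, with $b(0+)=0$. Because $|\psi''(s)|\le2\psi(s)/s^2$,
$$\int_T^\infty|s'(\tau)|^{1/2}d\tau=\int_0^{s(T)}|\psi''(s)|^{1/2}ds\to0\quad\text{as }T\to\infty. \tag{2}$$

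### 2.2. The Idea

This subsection is informal and is not used in the proofs. Call the total variance $S$ of a sampling distribution its *spread*. In high dimension, two independent draws are at squared distance about $2S$. The gradient of $M$, averaged over the distribution, then has variance about $\psi'(S)$ in each coordinate. If the distribution is narrowed so that its mean is a martingale, these averaged gradients behave like a Brownian motion in the time $\tau=\psi'(S)$. The objective value of the final solution is about its inner product with that motion.

This makes the trade-off between exploitation and exploration quantitative. Narrowing the distribution buys information, while keeping it wide preserves the freedom to use that information. To reach time $\tau$, the spread must be at most $s(\tau)$. Subject to this, we should maximize the inner product.

## 3. Martingale-Based Sampling Distribution

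### 3.1. Plans and Their Prices

Let $B$ be a Brownian motion in $\mathbb R^d$ with $\operatorname{Cov}B(\tau)=\tau I/d$ and filtration $\mathcal F_\tau$. A *plan* with horizon $T$ is an $\mathcal F_T$-measurable random vector $X\in\Omega$. Its value and spread are
$$\operatorname{val}(X)=\mathrm E\langle X,B(T)\rangle,\qquad S_X(\tau)=\mathrm E\|X-\mathrm E[X\mid\mathcal F_\tau]\|^2=\int_\tau^Tv_X(u)\,du .$$
The density $v_X\ge0$ exists by martingale representation. Notice that $S_X\le1/2$.

A *price* is a nondecreasing function $\lambda:[0,\infty)\to[0,\infty)$ with $\lambda(0)=0$. Define
$$\Phi_T(\lambda)=\sup_X\Big\{\operatorname{val}(X)-\frac12\int_0^T\lambda v_X\Big\},\qquad \mathcal P_T(\lambda)=\Phi_T(\lambda)+\frac12\int_0^\infty\lambda|s'|.$$
We use three elementary properties.

- **(P1)** If $\lambda_1\le\lambda_2+\eta$ on $[0,T]$ with $\eta\ge0$, then $\Phi_T(\lambda_2)\le\Phi_T(\lambda_1)+\eta$.
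- **(P2)** If $c\ge1$ and $\lambda_c(\tau)=c\lambda(\tau/c^2)$, then $\Phi_T(\lambda_c)=c\,\Phi_{T/c^2}(\lambda)\le c\,\Phi_T(\lambda)$.
- **(P3)** If $S_X\le s$ on $(0,T]$, then $\operatorname{val}(X)\le\mathcal P_T(\lambda)$ for every price $\lambda$.

Property (P2) is Brownian scaling. For (P3), write $\lambda$ as a mixture of indicators $1\{\tau>u\}$, which gives $\int\lambda v_X\le\int\lambda|s'|$.

### 3.2. The Structure Imposed by Convexity

Let $\Delta=T/k$, $\tau_j=j\Delta$, and $\xi_j=B(\tau_j)-B(\tau_{j-1})$. For a function $X$ of $\xi_1,\dots,\xi_k$, write
$$X_j=\mathrm E[X\mid\xi_1,\dots,\xi_j],\qquad S_j=\mathrm E\|X-X_j\|^2,\qquad v_j=(S_{j-1}-S_j)/\Delta .$$
Set
$$\bar s_j=s(\tau_{j+2})-s(\tau_{k+2}),\qquad \bar v_j=(\bar s_{j-1}-\bar s_j)/\Delta .$$
The numbers $\bar v_j$ are strictly decreasing. For $\mu>0$, consider the following convex program over $\Omega$-valued $X$:
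$$\max\ \operatorname{val}(X)-\frac\mu2\mathrm E\|X\|^2\quad\text{subject to}\quad S_j\le\bar s_j,\quad 0\le j<k. \tag{3}$$

It has a unique solution $X^*$. The point $X=0$ is strictly feasible, so Lagrange multipliers $w_j/2\ge0$ exist, and $w_j=0$ whenever $S_j<\bar s_j$. Let $\Lambda_j=\mu+\sum_{i<j}w_i$. The first-order condition for the Lagrangian is
$$X=\Pi\Big(\Lambda_k^{-1}\Big[B(T)+\sum_{j<k}w_jX_j\Big]\Big). \tag{4}$$
The right-hand side is a contraction in $L^2$ with factor $1-\mu/\Lambda_k$. Hence $X^*$ is its only fixed point.

**Lemma 1.** *At $X^*$ we have $\Lambda_1^2v_1\le\Lambda_2^2v_2\le\dots\le\Lambda_k^2v_k\le1$.*

*Proof.* We construct Lipschitz maps $f_k,\dots,f_0$ whose Jacobians are symmetric and satisfy $0\preceq Df_j\preceq I/\Lambda_j$ almost everywhere. Let $f_k(y)=\Pi(y/\Lambda_k)$. It has this property because projection onto a convex set is the 1-Lipschitz gradient of a convex function.

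Given $f_{j+1}$, let $\bar f_j(y)=\mathrm Ef_{j+1}(y+\xi_{j+1})$. This map is smooth, with $0\preceq D\bar f_j\preceq I/\Lambda_{j+1}$. Because $w_j<\Lambda_{j+1}$, the equation $c=\bar f_j(y+w_jc)$ has a unique solution $c=f_j(y)$. By the implicit function theorem,
$$Df_j(y)=(I-w_jJ)^{-1}J,\qquad J=D\bar f_j(y+w_jf_j(y)).$$
Every eigenvalue $h$ of $J$ satisfies $1-w_jh\ge\Lambda_j/\Lambda_{j+1}$. This proves the bound on $Df_j$, and it also gives
$$\Lambda_j\|Df_j(y)\|_F\le\Lambda_{j+1}\|J\|_F. \tag{5}$$

Now let $U_0=0$, $X_j=f_j(U_j)$, and $U_{j+1}=U_j+w_jX_j+\xi_{j+1}$. By construction $(X_j)$ is a martingale and $X_k$ solves Equation (4). Therefore $X_k=X^*$.

The Gaussian Poincaré inequality in $\xi_j$ gives
$$v_j\le d^{-1}\mathrm E\|Df_j(U_j)\|_F^2\le\Lambda_j^{-2}.$$
Let $J_j=D\bar f_j(U_j+w_jX_j)$. Given $\xi_1,\dots,\xi_j$, Gaussian integration by parts shows that the projection of $X_{j+1}-X_j$ onto linear functions of $\xi_{j+1}$ is $J_j\xi_{j+1}$. Hence
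$$v_{j+1}\ge d^{-1}\mathrm E\|J_j\|_F^2 .$$
Combining the last two displays with Equation (5) proves the lemma. □

**Lemma 2.** *The numbers $D_j=(\Lambda_j-\mu)\sqrt{\bar v_j}$ satisfy $0\le D_1\le\dots\le D_k\le1$.*

*Proof.* Call $j$ tight if $S_j=\bar s_j$. The index $k$ is tight. Suppose that $i$ and $j\ge i+2$ are consecutive tight indices. Then $w_{i+1}=\dots=w_{j-1}=0$, so $\Lambda_{i+1}=\Lambda_j$, and Lemma 1 gives $v_{i+1}\le v_j$. However, slackness at $i+1$ and $j-1$ gives
$$v_{i+1}>\bar v_{i+1}>\bar v_j>v_j,$$
a contradiction.

Thus the tight indices are $j_0,\dots,k$ for some $j_0$. For $j\le j_0$ we have $D_j=0$. For $j>j_0$ we have $v_j=\bar v_j$, so $\Lambda_j\sqrt{\bar v_j}$ is nondecreasing and at most one. Subtracting the decreasing sequence $\mu\sqrt{\bar v_j}$ completes the proof. □

The proof also identifies the right amount of exploration. Once a constraint binds, the optimal spread follows $\bar s_j$ exactly, whatever the shape of $\Omega$.

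### 3.3. Sampling from the Distribution

A *rule* is an $\Omega$-valued map $F(\xi_1,\dots,\xi_k,\omega)$, where $\omega$ consists of finitely many further independent $N(0,I/d)$ vectors. Its value and its spreads $S_j$ are defined as in §3.2. The sampling distribution at stage $j$ is the law of $F$ given $\xi_1,\dots,\xi_j$.

We obtain rules by iterating Equation (4). Let $F_0=0$. Define $F_{r+1}$ by the right-hand side of (4), with each $X_j$ replaced by an average of $N_0$ evaluations of $F_r$. These evaluations keep $\xi_1,\dots,\xi_j$ and draw all other inputs afresh. After $r$ iterations, set
$$F=(1-\eta)F_r+\eta\,\Pi_0(\delta\omega_0), \tag{6}$$
where $\Pi_0$ projects onto the cube and $\omega_0$ is a fresh input.

**Proposition 1.** *Fix $\varepsilon>0$, and let $T$ be large enough in terms of $\psi$ and $\varepsilon$. There are constants $k,L_0,\underline S>0$ and a finite list of parameters $(w,\mu,N_0,r,\eta)$, depending only on $(\psi,\delta,\varepsilon,T)$, with the following property. For every $d$ and $\Omega$ satisfying Condition 1, one of the listed rules is $L_0$-Lipschitz and satisfies*
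$$\underline S\le S_j\le s(\tau_{j+2})\quad(0\le j<k),\qquad \operatorname{val}(F)\ge\mathcal P_T(Db)-\varepsilon ,$$
*for some nondecreasing step function $D$ that takes values in $[0,1]$ and vanishes near zero.*

*Proof.* Take $T$ so large that $s(T)\le1/2$ and the integral in (2) is at most $\varepsilon/2$. Below, $o(1)$ refers to $\Delta\to0$ and is uniform in $d$, $\Omega$, and $\mu$.

On $(\tau_{j-1},\tau_j]$, let $\lambda^\Delta=\Lambda_j-\mu$ and $D=D_j$. Extend both as constants beyond $T$. For every plan,
$$\int_0^T\lambda^\Delta v_X=\sum_{j<k}w_jS_X(\tau_j).$$
Conditioning a plan on $\xi_1,\dots,\xi_k$ keeps it in $\Omega$, preserves its value, and does not increase any $S_X(\tau_j)$. Lagrangian optimality of $X^*$ therefore gives
$$\Phi_T(\lambda^\Delta)+\frac12\sum_jw_j\bar s_j\le\operatorname{val}(X^*)+\mu/2. \tag{7}$$

On $(\tau_{j-1},\tau_j]$ we have $b(\tau)\le\bar v_j^{-1/2}\le b(\tau+3\Delta)$. By Lemma 2,
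$$0\le\lambda^\Delta-Db\le o(1)\ \text{ on }[0,T],\qquad \sum_jw_j\le b(T+3\Delta).$$
If $w_j>0$, then $\bar s_j=S_j\le1/2$, so $s(\tau_{j+2})\le1$. For small $\Delta$ this forces $\tau_j\ge\psi'(1)/2$. Hence $D$ vanishes near zero. Because $s$ is Lipschitz on $[\psi'(1)/2,\infty)$, it also follows that
$$\int_0^TDb\,|s'|\le\sum_{j:\,w_j>0}w_j[s(\tau_j)-s(T)]\le\sum_jw_j\bar s_j+o(1).$$
The integral beyond $T$ is at most $\varepsilon/2$. By (P1) and (7), we may fix $\mu$ and $\Delta$ so that
$$\mathcal P_T(Db)\le\operatorname{val}(X^*)+\varepsilon/2 .$$

It remains to approximate $X^*$. Run the iteration with a vector $w'$ from a finite net of the bounded range of $w$. The errors $e_r=\|F_r-X^*\|_{L^2}$ satisfy
$$e_{r+1}\le(1-\mu/\Lambda_k)(e_r+N_0^{-1/2})+C\|w-w'\| ,$$
where $C$ does not depend on $d$ or $\Omega$. A fine net, large $N_0$ and $r$, and small $\eta$ thus make $\|F-X^*\|_{L^2}$ as small as we wish, uniformly in $d$ and $\Omega$.

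The value is $\sqrt T$-Lipschitz in $L^2$, and $\sqrt{S_j}$ is 1-Lipschitz. Since $\bar s_j$ leaves the slack $s(\tau_{k+2})>0$, the lower bound on the value and the upper bound on $S_j$ follow. The independent term in (6) gives $S_j\ge\eta^2\delta^2/4$. Finally, $F$ is composed of boundedly many projections and linear combinations with bounded coefficients, so its Lipschitz constant is bounded. □

## 4. Martingale Search Algorithm

### 4.1. The Algorithm

The algorithm builds the Brownian motion $B$ from simulation output and feeds it to a rule $F$. It uses parameters $\gamma\in(0,1/2)$ and $\kappa>0$, integers $N$ and $n$, and a *schedule* $0=t_0<t_1<\dots<t_m$ with $t_{m-1}<T\le t_m$.

Suppose that $\ell\ge1/\gamma$, and let
$$a=\lfloor\gamma\ell\rfloor/R,\qquad s_*=a^2d\in[\gamma^2\delta^2/4,\ \gamma^2\delta^2].$$
For $x\in\Omega$, let $[x]$ be a point of $a\mathbb Z^d$ nearest to $(1-2\gamma)x$. Then $\|[x]-x\|\le3\gamma$. Moreover, $[x]$ and all the points $[x]+a\zeta$, $\zeta\in\{-1,1\}^d$, are feasible solutions. Indeed, each is a lattice point of the form $(1-2\gamma)x+2\gamma z$ with $z$ in the cube.

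At $y=[x]$ we use the simultaneous perturbation estimator of Spall (1992),
$$\hat V(y)=\frac1n\sum_{p=1}^n\frac{G(y+a\zeta_p)-G(y-a\zeta_p)}{2a}\,\zeta_p ,$$
with independent uniform sign vectors $\zeta_p$.

**Martingale Search (MS) Algorithm**

*Step 0.* Let $i=1$ and $B(0)=0$.

*Step 1.* Let $j_i=\lfloor t_{i-1}/\Delta\rfloor$. Evaluate $F$ a total of $N$ times, keeping the known increments $\xi_1,\dots,\xi_{j_i}$ and drawing all other inputs afresh. Apply $[\cdot]$ to the results to obtain $y_{i1},\dots,y_{iN}$.

*Step 2.* Compute $W_i=N^{-1}\sum_p\hat V(y_{ip})+\sqrt\kappa\,e_i$, with a fresh $e_i\sim N(0,I)$.

*Step 3.* For $u,u'\le i$, let
$$K_{uu'}=\frac1{N^2}\sum_{p,p'}\psi'\Big(\tfrac12\|y_{up}-y_{u'p'}\|^2+s_*\Big)+\kappa1\{u=u'\}.$$
Let $K=LL^{\mathsf T}$ be its Cholesky factorization. Let $Q_i$ project onto the orthogonal complement of $\{y_{up}:u\le i,\ p\le N\}$. With a fresh $e_i'\sim N(0,I)$, set
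$$z_i=Q_i\sum_{u\le i}(L^{-1})_{iu}W_u+(I-Q_i)e_i'.$$

*Step 4.* Let $B(t_i)=B(t_{i-1})+\sqrt{(t_i-t_{i-1})/d}\;z_i$. Fill in the intermediate grid times by an independent Brownian bridge. If $i<m$, increase $i$ and go to Step 1. Otherwise compute $X=F(\xi_1,\dots,\xi_k,\omega)$ with a fresh $\omega$, and return $\hat x=[X]$.

The kernel in Step 3 is a mixture of Gaussian kernels. Hence $K\succeq\kappa I$, and the algorithm is always well defined.

### 4.2. The Value Attained by the Algorithm

Because $M$ is not differentiable, we introduce a substitute for its gradient. Let $M_u$ have covariance $e^{-u\|x-y\|^2/2}$. Integrating the covariance of $(M_u-M_u(0),\,e^{-us_*/2}\nabla M_u)$ against $\nu(du)$ defines a jointly Gaussian pair $(M,W)$ with
$$\operatorname{Cov}(W(y),W(y'))=\psi'(t)I+\psi''(t)(y-y')(y-y')^{\mathsf T},\qquad t=\tfrac12\|y-y'\|^2+s_*, \tag{8}$$
$$\operatorname{Cov}(W(y),M(x))=\psi'\Big(\tfrac{\|x-y\|^2+s_*}2\Big)(x-y)+\psi'\Big(\tfrac{\|y\|^2+s_*}2\Big)y. \tag{9}$$
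The following lemma is proved in Appendix A.

**Lemma 3.** *Let $\mathcal Y=\{[x]:x\in\Omega\}$. For fixed $(\psi,\delta,\gamma)$, as $d\to\infty$,*
$$\mathrm E\max_{y\in\mathcal Y}\mathrm E\big[\|\hat V(y)-W(y)\|^2\bigm|g,W\big]\le o(d)+C(1+\sigma_0^2)d^2/n .$$

Define the *ideal algorithm* by using $W$ in place of $\hat V$ in Step 2. Let $r(x)\in\mathbb R^m$ have entries
$$r_i(x)=\frac1N\sum_p\psi'\Big(\tfrac{\|x-y_{ip}\|^2+s_*}2\Big).$$

**Lemma 4.** *In the ideal algorithm, $z_1,\dots,z_m$ are independent $N(0,I)$ vectors, and they are independent of the fresh draws in Steps 1 and 4. Given all these variables, $M(x)$ is normal with variance at most $2\psi(1/2)$ and mean*
$$\sum_{i=1}^m\big(L^{-1}r(x)\big)_i\,\langle x,Q_iz_i\rangle,\qquad x\in\Omega. \tag{10}$$

*Proof.* First regard the points $y_{ip}$ as fixed. The projection $Q_i$ annihilates all points of rounds $1,\dots,i$. For $u,u'\le i$, Equations (8) and (9) therefore give
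$$Q_i\operatorname{Cov}(W_u,W_{u'})=K_{uu'}Q_i,\qquad Q_i\operatorname{Cov}(W_u,M(x))=r_u(x)Q_ix .$$
For $i'\le i$ it follows that
$$\operatorname{Cov}(Q_iz_i,Q_{i'}z_{i'})=1\{i=i'\}Q_i,\qquad \operatorname{Cov}(Q_iz_i,M(x))=(L^{-1}r(x))_iQ_ix .$$

In the algorithm, the points of round $i$ depend only on $Q_1z_1,\dots,Q_{i-1}z_{i-1}$ and on auxiliary draws independent of $(M,W,e_1,\dots,e_m)$. Given these, $Q_iz_i$ is a fixed linear function of that Gaussian family. By induction on $i$, the conditioning formulas for fixed points remain valid. They give $Q_iz_i\sim N(0,Q_i)$ given the past, and they give Equation (10). The term $(I-Q_i)e_i'$ completes $z_i$ to a standard normal vector. □

**Proposition 2.** *Fix $\varepsilon,T,k,L_0,\underline S$. There are $\gamma,\kappa,N,C$ and a finite list of schedules, depending only on these constants and on $(\psi,\delta)$, with the following property. Let $d,\ell\ge C$ and $n\ge C(1+\sigma_0^2)d$. Let $F$ be an $L_0$-Lipschitz rule with $S_j\ge\underline S$ and $\psi'(S_j)\ge\tau_{j+2}$ for $0\le j<k$. Then, for one of the schedules, the MS algorithm satisfies*
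$$\Pr\{M(\hat x)\ge(\operatorname{val}(F)-\varepsilon)\sqrt d\}\ge1-\varepsilon .$$

*Proof.* We first choose the schedule. Consider schedules with $m\le k$, gaps at least $\Delta$, and $t_m\le\psi'(\underline S)+1$. If $K=(t_{\min(i,i')})$ and $r=(t_i)$, then
$$(L^{-1}r)_i=\sqrt{t_i-t_{i-1}} .$$
These matrices are uniformly bounded and uniformly positive definite. Hence there is $\eta\in(0,1)$ such that entrywise errors of $4\eta$ in $K$ and $r$ change each entry of $L^{-1}r$ by at most $\varepsilon/(16k)$. Our list consists of all such schedules with times in $\eta\mathbb Z$.

Given $F$, define $t_i$ recursively as $\psi'(S_{j_i})$ rounded up to $\eta\mathbb Z$, and stop when $t_i\ge T$. Because $t_i\ge\tau_{j_i+2}>t_{i-1}+\Delta$, this schedule is on the list.

Next we analyze the ideal algorithm. By Lemma 4, the path $B$ is a Brownian motion independent of the fresh inputs to $F$. Let $X'$ be an evaluation of $F$ in round $i$. Let $X''$ be a different evaluation in the same or a later round, or the final $X$. They share exactly the inputs $\xi_1,\dots,\xi_{j_i}$, so $\mathrm E\|X'-X''\|^2=2S_{j_i}$.

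For fixed $\gamma$ and $N$ and large $d$, the following bounds hold simultaneously, except with probability $e^{-cd}$:
$$\big|\tfrac12\|X'-X''\|^2-S_{j_i}\big|\le\gamma,\qquad \|z_i\|\le2\sqrt d,\qquad \|(I-Q_i)z_i\|\le\gamma\sqrt d,$$
$$\langle X,B(t_m)\rangle\ge\operatorname{val}(F)-\varepsilon/4 .$$
The first two follow from Gaussian concentration for Lipschitz functions. The third holds because $I-Q_i$ has rank at most $kN$. For the last, apply concentration to $\|X\pm B(t_m)\|$, polarize, and use $\mathrm E\langle X,B(t_m)\rangle=\operatorname{val}(F)$.

The function $\psi'$ is uniformly continuous on $[\underline S/2,\infty)$. We may therefore choose $\gamma$ so small that, on the above event, every term of $r_i(\hat x)$ is within $\eta$ of $\psi'(S_{j_i})$. We require the same of every term of $K_{ii'}$, $i\le i'$, that involves two different draws. We also require
$$7\gamma\sqrt{k(\psi'(\underline S)+1)}\le\varepsilon/8 .$$
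Then we take $\kappa=\eta$ and $N\ge[\psi'(\gamma^2\delta^2/4)+\psi'(\underline S)]/\eta$, which controls the terms involving a single draw.

With these choices, $K$ and $r(\hat x)$ are within $4\eta$ of $(t_{\min(i,i')})$ and $(t_i)$. Consequently the mean in (10) at $x=\hat x$, divided by $\sqrt d$, is within $\varepsilon/4$ of $\langle X,B(t_m)\rangle$. The conditional variance is bounded. Thus the failure event
$$\mathcal E=\{M(\hat x)<(\operatorname{val}(F)-\varepsilon)\sqrt d\}$$
has probability at most $e^{-c'd}$ under the ideal algorithm, where $c'>0$ does not depend on $n$.

Finally we return to the actual algorithm. Compare the two joint laws of $(g,W)$, the vectors $W_i$, and the fresh draws of Steps 1, 3, and 4. Given the fields and the past, the ideal $W_i$ is normal with covariance $\kappa I$. The actual $W_i$ is a mixture of normals with the same covariance. By the chain rule, convexity of relative entropy, and Lemma 3,
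$$\mathrm{KL}(\text{actual}\,\|\,\text{ideal})\le\frac k{2\kappa}\big[o(d)+C(1+\sigma_0^2)d^2/n\big].$$
Data processing gives $\Pr_{\text{actual}}(\mathcal E)\le(\mathrm{KL}+\log2)/(c'd)$. This is at most $\varepsilon$ once $d$ and $n/[(1+\sigma_0^2)d]$ are large enough. □

## 5. Comparison with the Global Optimum

### 5.1. Convex Prices

Propositions 1 and 2 show that the search nearly attains $\mathcal P_T$ at a price of the form $Db$. The global optimum is bounded by $\mathcal P_T$ at every *convex* price. The following version of Guerra's bound is proved in Appendix B.

**Proposition 3.** *There is a function $e(T)\to0$, depending only on $\psi$, such that every convex price $\lambda$ satisfies*
$$m^*\le\mathcal P_T(\lambda)+e(T)+\sqrt{T/d}.$$

It remains to pass from $Db$ to a convex price. For $0<H<1$, define
$$C_H=\frac{2-H}4\left[1+\Big(\frac{2-H}H\Big)^{H/(1-H)}\right],\qquad \rho_H=C_H^{-(1-H)/2}. \tag{11}$$

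**Lemma 5.** *Let $\psi$ be a multiple of $s^H$, and let $D$ be as in Proposition 1. Then some convex price $\lambda$ satisfies $\rho_H\mathcal P_T(\lambda)\le\mathcal P_T(Db)$.*

*Proof.* Here $b\propto\tau^q$ and $|s'|\propto\tau^{-2q}$, with $q=(2-H)/(2-2H)>1$. Because $D$ is nondecreasing, $Db$ is a nonnegative combination of functions $b(\tau)1\{\tau>u\}$ with $u>0$.

On $[0,u]$, replace each such function by the positive part of the tangent to $b$ at $u$. The result is a larger, convex price. By homogeneity, its integral against $|s'|$ increases by a factor that does not depend on $u$. Taking $u=1$, this factor is
$$1+(q-1)\int_{1-1/q}^1[1+q(\tau-1)]\tau^{-2q}d\tau=\frac q{2(2q-1)}\Big[1+(1-1/q)^{2-2q}\Big]=C_H .$$
Summing, we obtain a convex price $\tilde\lambda\ge Db$ with $\int\tilde\lambda|s'|=C_H\int Db|s'|$.

Let $c=1/\rho_H\ge1$ and $\lambda(\tau)=c\tilde\lambda(\tau/c^2)$. By (P1) and (P2), $\Phi_T(\lambda)\le c\,\Phi_T(Db)$. A change of variables gives
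$$\int\lambda|s'|=c\cdot c^{-2/(1-H)}\int\tilde\lambda|s'|=c\int Db|s'| .$$
Hence $\mathcal P_T(\lambda)\le c\,\mathcal P_T(Db)$. □

**Lemma 6.** *Let $\Omega$ be an ellipsoid, and let $|\psi''|^{-1/2}$ be concave on $(0,1/4]$. There are a convex price $\lambda$ and a plan $X$ such that $S_X\le s$ and*
$$\operatorname{val}(X)\ge\mathcal P_T(\lambda)-\int_T^\infty|s'|^{1/2}-\frac{C(\psi,\delta,T)}{\sqrt d}.$$

*Proof.* Values and spreads are translation invariant, so take $\Omega=\{x:x^{\mathsf T}Ax\le1\}$. Write $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$. The diameter bound gives $A\succeq4I$. Averaging over the vertices of the inscribed cube gives $\overline{\operatorname{tr}}A\le\delta^{-2}$.

For $\beta>0$, the power mean
$$\varphi(y)=[\overline{\operatorname{tr}}(\beta A+yI)^{-2}]^{-1/2}$$
is concave and increasing on $y\ge0$. Define
$$\lambda(\tau)=\varphi^{-1}(\max\{b(\tau),\varphi(0)\}),\qquad E_\tau=(\beta A+\lambda(\tau)I)^{-1}.$$
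Then $v(\tau):=\overline{\operatorname{tr}}E_\tau^2=\min\{|s'(\tau)|,\varphi(0)^{-2}\}$.

The integral $\int_0^\infty\overline{\operatorname{tr}}(AE_\tau^2)\,d\tau$ is continuous in $\beta$ and lies between $4\int v$ and $\|A\|\int v$. It tends to $\infty$ as $\beta\to0$ and to $0$ as $\beta\to\infty$. Choose $\beta$ to make it one. Then $\int v\le1/4$, which forces $\varphi(0)\ge c(\psi)>0$. Since $\varphi(0)\le\beta\,\overline{\operatorname{tr}}A$, we get $\beta\ge c(\psi)\delta^2$.

If $\lambda(\tau)>0$, then $v=|s'|$ on $[\tau,\infty)$, so $s(\tau)\le1/4$. Thus $\lambda$ vanishes on $[0,\psi'(1/4)]$. Beyond this point $b$ is convex, because $b'(\tau)=(|\psi''|^{-1/2})'(s(\tau))$. As $\lambda$ is a convex nondecreasing function of $b$, it is a convex price.

Let $\chi=\overline{\operatorname{tr}}E_\tau\le|s'|^{1/2}$. Write an arbitrary plan as $X'=\mathrm EX'+\int\Sigma_\tau\,dB$, and add $\frac\beta2(1-\mathrm EX'^{\mathsf T}AX')\ge0$ to its objective. Completing the square in $\Sigma_\tau$ gives
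$$\Phi_T(\lambda)\le\frac\beta2+\frac12\int_0^T\chi .$$
Our choice of $\beta$ and the identity $\lambda|s'|=\lambda v$ give $\beta+\int\lambda|s'|=\int_0^\infty\chi$. Therefore
$$\mathcal P_T(\lambda)\le\int_0^T\chi+\int_T^\infty|s'|^{1/2}.$$

The Gaussian vector $Y=\int_0^TE_\tau\,dB$ has value $\int_0^T\chi$ and spread at most $s$. Let $X=\Pi Y$. Projection does not increase conditional variances, so $S_X\le s$. Moreover, $\mathrm E\|A^{1/2}Y\|^2\le1$, and the covariance of $A^{1/2}Y$ is at most $TI/(4d\beta^2)$. By the Poincaré inequality,
$$\mathrm E\|X-Y\|^2\le\mathrm E(\|A^{1/2}Y\|-1)_+^2\le T/(4d\beta^2).$$
The values of $X$ and $Y$ thus differ by $O(d^{-1/2})$. □

### 5.2. The Main Result

We state the result in the original units.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold, together with one of the following.*

*(a) $0<c_1\le\psi'(s)/(Hs^{H-1})\le c_2$ on $(0,1/2]$ for some $H\in(0,1)$. In this case let $\rho=\rho_H\sqrt{c_1/c_2}$.*

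*(b) $\Omega$ is an ellipsoid and $|\psi''|^{-1/2}$ is concave on $(0,1/4]$. In this case let $\rho=1$.*

*For every $\varepsilon\in(0,\rho)$ there are a constant $C=C(\psi,\delta,\varepsilon)$ and an algorithm that, whenever $d,\ell\ge C$, returns $\hat x\in\Theta$ with*
$$\Pr\big\{g(\hat x)-g(x_0)\ge(\rho-\varepsilon)\,[g^*-g(x_0)]\big\}\ge1-\varepsilon .$$
*The probability is over the prior, the simulation noise, and the algorithm. The algorithm takes at most $C(1+\sigma_0^2/\sigma^2)d$ replications, all at points of $\Theta$. Its overhead is at most $C$ projections onto $\Omega$ in total, and $Cd$ elementary operations per replication.*

Here a scalar random draw and an evaluation of $\psi'$ count as elementary operations.

*Proof.* Let $\varepsilon'>0$ be small. Take $T$ large, and then $d$ and $\ell$ large.

In case (a), apply Propositions 1 and 3 and Lemma 5 to $\psi_0(s)=c_1s^H$, and let $m_0^*$ be the corresponding normalized maximum. One of the listed rules has $\operatorname{val}(F)\ge\rho_Hm_0^*-2\varepsilon'$. Because $\psi\le(c_2/c_1)\psi_0$ on $[0,1/2]$, the Sudakov–Fernique inequality gives $m_0^*\ge\sqrt{c_1/c_2}\,m^*$. Also, $S_j\le1/2$ implies $\psi'(S_j)\ge\psi_0'(S_j)\ge\tau_{j+2}$.

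In case (b), apply Proposition 1 to $\psi$ itself. By (P3), $\mathcal P_T(Db)$ is at least the value of the plan in Lemma 6. By Lemma 6, Proposition 3, and (2), that value is at least $m^*-\varepsilon'$.

In both cases, a listed rule satisfies the hypotheses of Proposition 2 and has $\operatorname{val}(F)\ge\rho m^*-2\varepsilon'$. Run the MS algorithm for every listed rule and every listed schedule. The number of runs does not depend on $d$. With probability at least $1-\varepsilon'$, some output has $M\ge(\rho m^*-3\varepsilon')\sqrt d$.

Simulate each output $\lceil1+\sigma_0^2/\sigma^2\rceil$ more times, and return the one with the best sample mean. By Chebyshev's inequality, this selection loses more than $\varepsilon'\sqrt d$ with probability $O(1/d)$. By Gaussian concentration, $\max_\Theta M\le(m^*+\varepsilon')\sqrt d$ with probability tending to one. In view of (1), a small enough $\varepsilon'$ gives the stated guarantee.

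Each run evaluates $F$ a bounded number of times and takes at most $2kNn$ replications. Each replication involves $O(d)$ operations. Step 3 handles a bounded number of vectors. This proves the bounds on effort. □

The linear order of the budget cannot be improved.

**Proposition 4.** *Under Conditions 1 and 2, every policy that makes $n$ evaluations, even without noise, and returns $\hat x\in\Theta$ satisfies*
$$\mathrm E[g(\hat x)-g(x_0)]^2\le2\sigma^2\psi(1/2)(n+2).$$
*Hence, if $n=o(d)$, it gains a vanishing fraction of $g^*-g(x_0)$ in probability.*

*Proof.* Evaluate $x_0$ first and $\hat x$ last. The standardized innovations are independent standard normals $Z_1,\dots,Z_{n+2}$, with dummy variables inserted at degenerate steps. We have $g(\hat x)-g(x_0)=\sum a_tZ_t$. Here $\sum a_t^2$ is the prior variance of $g(x)-g(x_0)$ evaluated at $x=\hat x$, which is at most $2\sigma^2\psi(1/2)$. The Cauchy–Schwarz inequality gives the bound. The vertices used for (1) belong to $\Theta$, so $g^*-g(x_0)\ge c\sigma\sqrt d$ with probability tending to one. □

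## 6. Examples

### 6.1. Brownian Priors

For $\psi(s)=s^H$, case (a) holds with $c_1=c_2$. Brownian motion has $C_{1/2}=3/2$, so
$$\rho_{1/2}=(2/3)^{1/4}>0.903 .$$
Similarly, $\rho_{1/4}>0.913$, and $\rho_H\to1$ as $H\to0$ or $H\to1$. Evaluating (11) numerically gives a minimum of about $0.902$ over all $H$.

These fractions apply, for instance, to a box with sufficiently long sides, cut by any number of convex resource constraints. The constraints need only hold on a sub-cube whose side is a fixed fraction of the side of the box. Since $|\psi''|^{-1/2}\propto s^{1-H/2}$ is concave, case (b) also applies for every $H$.

### 6.2. Stationary Priors

Consider the correlation $\exp\{-\theta(\|x-y\|/R)^{2H}\}$. Up to the length scale, $H=1/2$ gives the exponential correlation discussed by Sun et al. (2014), and $H=1/4$ gives the one used in their experiments. Here $\psi(s)=1-\exp\{-\theta(2s)^H\}$, and case (a) gives $\rho=\rho_He^{-\theta/2}$.

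For the exponential correlation, case (b) applies on ellipsoids when $\theta\le\sqrt2$. To see this, let $z=\theta\sqrt{2s}\le1$. The derivative of $|\psi''|^{-1/2}$ with respect to $s$ is a positive multiple of
$$e^{z/2}(z^2+3z+3)z^{-1/2}(1+z)^{-3/2}.$$
The logarithmic derivative of this expression in $z$ is
$$\Big(\frac12-\frac1{2z}\Big)+\Big(\frac{2z+3}{z^2+3z+3}-\frac3{2(1+z)}\Big).$$
Both terms are nonpositive for $z\le1$.

## 7. Conclusions

Under a known Brownian prior on a large, well-rounded convex region, more than 90% of the optimal gain can be obtained with a number of replications linear in the dimension. The search does not need an accurate global metamodel. It needs a sampling distribution that narrows at a rate determined by the prior.

Several questions remain. First, we do not know whether $\rho_H$ can be replaced by one on a box, or on all regions satisfying Condition 1. Second, our constants come from nested sampling and enumeration, and they are far too large for direct use. Third, the theorem does not cover binary variables, thin regions, or correlation lengths that stay fixed as $d$ grows.

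## Appendix A. Proof of Lemma 3

Fix $y$, and let $\hat f_y(A)$, $A\subseteq\{1,\dots,d\}$, be the Walsh coefficients of $\zeta\mapsto M(y+a\zeta)$. With $p_u=(1-e^{-2ua^2})/2$,
$$e^{-ua^2\|\zeta-\zeta'\|^2/2}=\prod_{i=1}^d(1-p_u+p_u\zeta_i\zeta_i').$$
Hence the coefficients with $A\ne\emptyset$ are independent centered normals with variances
$$\int p_u^{|A|}(1-p_u)^{d-|A|}\,\nu(du).$$
Since $1-p_u\ge e^{-ua^2}$, these variances sum to at most $\psi(s_*)$. Since $p_u\le1/2$, the $d$ singletons have the largest variance, which is therefore at most $\psi(s_*)/d$.

Let $\Gamma(y)=\sum_{A\ne\emptyset}\hat f_y(A)^2$. Then $\sqrt{\Gamma(y)}$ has bounded mean and is an $O(d^{-1/2})$-Lipschitz function of standard normals. A volume comparison gives $|\mathcal Y|\le e^{Cd}$. Gaussian concentration and a union bound now give
$$\mathrm E\max_{\mathcal Y}\Gamma\le C .$$

Given $(g,W)$, the estimator $\hat V(y)$ has mean $V(y)=(\hat f_y(\{i\})/a)_{i\le d}$. Its total variance is at most
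$$\frac{d^2[\Gamma(y)+\sigma_0^2]}{ns_*}.$$
This gives the second term of the lemma.

By (8) and (9), $\operatorname{Cov}(V(y),W(y))=\operatorname{Cov}(W(y))=\psi'(s_*)I$. Thus $V(y)-W(y)\sim N(0,\epsilon_dI)$, where
$$\epsilon_d=\int\Big[\frac d{s_*}p_u(1-p_u)^{d-1}-ue^{-us_*}\Big]\nu(du).$$
Both terms in the bracket are at most $\min\{u,1/s_*\}$, which is $\nu$-integrable. Their difference tends to zero for each $u$, uniformly over the range of $s_*$. Hence $\epsilon_d\to0$. Another union bound gives
$$\mathrm E\max_{\mathcal Y}\|V-W\|^2\le C\epsilon_dd=o(d).\qquad\square$$

## Appendix B. Proof of Proposition 3

We use three facts.

(i) Let $U_t$ and $V_t$ be centered Gaussian families with $\mathrm E(U_t-U_{t'})^2\le\mathrm E(V_t-V_{t'})^2$ for all $t,t'$. Then, for any constants $u_t$,
$$\mathrm E\sup_t(u_t+U_t)\le\mathrm E\sup_t(u_t+V_t)$$
(Vitale 2000). The statement extends from finite to countable families by monotone convergence.

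(ii) If $f$ is Lipschitz, $\xi\sim N(0,\Delta I/d)$, and $m=dw/\Delta>0$, then
$$\frac1m\log\mathrm Ee^{mf(\xi)}\le\mathrm E\max_c\Big\{f(\xi+wc)-\frac w2\|c\|^2\Big\}.$$
This follows from the Gibbs variational formula and the transport inequality $W_2^2\le(2\Delta/d)\,\mathrm{KL}$ for this Gaussian measure (Talagrand 1996).

(iii) Consider a tree with its root at level $1$ and its leaves at level $k$, and let $0<m_2<\dots<m_k$. The children of each vertex at level $j-1$ carry as weights the points of an independent Poisson process of intensity $m_je^{-m_ju}du$. Vertices also carry independent Gaussian marks, identically distributed within each level. Let $u_\alpha$ and $Z_\alpha$ be the sums of the weights and of the marks on the path to leaf $\alpha$. For Lipschitz $f_k$, define
$$f_{j-1}(y)=m_j^{-1}\log\mathrm Ee^{m_jf_j(y+\xi_j)},$$
where $\xi_j$ is a level-$j$ mark. Then
$$\mathrm E\sup_\alpha[u_\alpha+f_k(Z_\alpha)]=c_0+\mathrm Ef_1(\xi_1),$$
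where $c_0$ is finite and depends only on $(m_j)$.

This is the cascade identity of Ruelle (1987). To verify it, add independent copies of a variable $Y$ to the points of one such Poisson process. The maximum has distribution function $\exp\{-e^{-m_jt}\mathrm Ee^{m_jY}\}$. It therefore equals $m_j^{-1}\log\mathrm Ee^{m_jY}$ plus a Gumbel variable of scale $1/m_j$. That variable has a finite exponential moment of order $m_{j-1}$, so induction from the leaves applies.

*Removing the fine scales.* Write $M=M_1+M_2$, where the two independent parts have mixing measures $e^{-us(T)}\nu(du)$ and $(1-e^{-us(T)})\nu(du)$. Their functions $\psi_1$ and $\psi_2$ satisfy
$$\psi_1'\le\min\{\psi',T\},\qquad \psi_2\le\min\{\psi,\psi(s(T))\}.$$
On the unit ball, the canonical metric of $M_2$ is at most $C\|x-y\|^{H_0}$, and its diameter tends to zero as $T\to\infty$. Dudley's bound gives $\mathrm E\max_\Omega M_2\le e(T)\sqrt d$ with $e(T)\to0$. Also, for $0<\tau\le T$ and $t\ge0$,
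$$\psi_1(t)-\tau t\le\int_0^\infty(\min\{\psi',T\}-\tau)_+=\int_\tau^Ts(u)\,du. \tag{12}$$

*Comparison.* Take a grid $\tau_j=j\Delta$ with $T=k\Delta$. Take numbers $0<w_2<\dots<w_k$, and set $m_j=dw_j/\Delta$. Lift $x\in\Omega$ to the unit vector $\bar x=(x,\sqrt{1-\|x\|^2})$.

On the tree, form three independent sums of marks:

- $z_\alpha$ is scalar, with variance $\Delta/d$ at every level.
- $Z_\alpha\in\mathbb R^{d+1}$ has covariance $\Delta I/d$ at every level.
- $z'_\alpha$ is scalar, with variance $d^{-1}\int_{\tau_{j-1}}^{\tau_j}s$ at level $j\ge2$ and zero at the root.

Consider
$$U_{x,\alpha}=M_1(x)/\sqrt d+z_\alpha,\qquad V_{x,\alpha}=\langle\bar x,Z_\alpha\rangle+z'_\alpha .$$
Suppose that two leaves agree exactly through level $j$. After multiplication by $d$, the variances of the corresponding increments of $U$ and $V$ are
$$2\psi_1(\tfrac12\|x-y\|^2)+2(T-\tau_j)\quad\text{and}\quad \tau_j\|\bar x-\bar y\|^2+2(T-\tau_j)+2\int_{\tau_j}^Ts .$$
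By (12), the first is no larger than the second. Apply (i) given the weights, and then (iii) with $f_k(y)=\max_{x\in\Omega}\langle\bar x,y\rangle$. The scalar marks contribute their Gaussian exponential moments, and we obtain
$$d^{-1/2}\mathrm E\max_\Omega M_1+\frac12\sum_jw_j\le\mathrm Ef_1(\xi_1)+\frac12\sum_j\frac{w_j}\Delta\int_{\tau_{j-1}}^{\tau_j}s .$$

Apply (ii) successively for $j=2,\dots,k$, choosing measurable maximizers. This gives vectors $c_j$ determined by $\xi_1,\dots,\xi_j$, and a random $X\in\Omega$, such that
$$\mathrm Ef_1(\xi_1)\le\mathrm E\Big[\Big\langle\bar X,\sum_j\xi_j+\sum_jw_jc_j\Big\rangle-\frac12\sum_jw_j\|c_j\|^2\Big].$$
Because $\|\bar X\|=1$, the right-hand side equals
$$\mathrm E\Big[\Big\langle\bar X,\sum_j\xi_j\Big\rangle-\frac12\sum_jw_j\|\bar X-c_j\|^2\Big]+\frac12\sum_jw_j .$$
The last coordinate contributes at most $\sqrt{T/d}$ to this expectation. Given the last coordinates of the marks, $X$ is a plan, and $\mathrm E\|\bar X-c_j\|^2$ is at least its spread at $\tau_j$. Therefore
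$$d^{-1/2}\mathrm E\max_\Omega M_1\le\sup_X\Big\{\operatorname{val}(X)-\frac12\sum_{j\ge2}w_jS_X(\tau_j)\Big\}+\frac12\sum_{j\ge2}w_js(\tau_{j-1})+\sqrt{T/d}.$$
By continuity, this also holds for $0\le w_2\le\dots\le w_k$.

*Choice of weights.* Let $w_j=\lambda(\tau_{j-1})-\lambda(\tau_{j-2})$. These numbers are nondecreasing because $\lambda$ is convex. They satisfy
$$\sum_jw_js(\tau_{j-1})\le\int s\,d\lambda=\int\lambda|s'| .$$
The penalty $\sum_jw_jS_X(\tau_j)$ corresponds to a step price that converges uniformly to $\lambda$ on $[0,T]$ as $\Delta\to0$. Property (P1) and the bound for $M_2$ complete the proof. □
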